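# Coprime Iteration Counts Remove Client Drift in Time-Driven Federated Learning: Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-driven synchronous federated learning (T-SFL), each client runs local SGD until a deadline, so its number of iterations changes between intervals. Existing aggregation rules treat this variation as a defect. We show that it allows the server to remove client drift. We study the *error floor*, the smallest worst-case gradient norm that any server can reach with unmodified clients and a fixed learning rate $\eta$. For $L$-smooth non-convex losses with exact gradients bounded by $G$, the floor under every recurrent schedule is of order
$$\frac GN\sum_{i=1}^N\min\{1,\eta L(g_i-1)\},$$
where $g_i$ is the *greatest common divisor* of the iteration counts of client $i$. It vanishes exactly when each client's counts are coprime, however large they are. Mini-batch noise adds a second term, governed by the smallest count, which we determine up to constants in the prefactor and exponent whenever each client's speed varies by a bounded factor. In particular, for $\eta LK\le1$ and noise level $\sigma\le G$, alternating between $K$ and $K+1$ iterations lowers the floor from $\Theta(\eta LKG)$ to $\Theta(\eta L\sigma\sqrt K)$. We then give a linear aggregation rule that attains the latter floor at a dimension-free rate when $\eta L(K+1)\le1/4$. For exact gradients, its parallel variant is optimal up to a logarithm, even among deterministic servers that may tune all learning rates and counts.

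## 1 Introduction

Edge devices can now train models on their own data, and federated learning (FL) lets them do so jointly by exchanging models with a server [2]. The devices differ in speed, and their speeds fluctuate. Conventional synchronous FL (SFL) asks every client for the same number of iterations and therefore waits for the slowest one. The time-driven framework T-SFL of Shao et al. [1] fixes a deadline instead. The server must then combine models trained for different numbers of iterations.

Several aggregation rules address this problem. Ref. [1] optimizes the weights against an upper bound, and its discriminative model selection (DMS) algorithm randomly discards models with few iterations. *FedNova* [3] and the scheme in [4] rescale each update by its number of iterations. Ref. [5] optimizes weights for unequal numbers of steps, using client-side corrections when the data are not identically distributed (non-IID). For unmodified clients running about $K$ iterations, the guarantee of *FedNova* retains a gradient error of order $\eta L(KG+\sigma\sqrt K)$. The first term is client drift and the second is caused by noise.

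Both terms appear in lower bounds for *FedAvg* [6]–[8]. Those bounds concern one aggregation rule and equal iteration counts. They leave open the question behind [1]: given the iteration counts that a heterogeneous system produces, how accurate can the *best* aggregation rule be?

We answer this question for servers with arbitrary memory, randomness and computing power. The main contributions are as follows.

- For exact gradients, we determine the error floor of every recurrent schedule up to an absolute constant. Client drift is governed by the greatest common divisor (gcd) of each client's counts. Hence T-SFL can be solved exactly where conventional SFL cannot.
- For stochastic gradients, we show that the same gcd governs the drift term. The noise term grows with the smallest count, eventually exponentially. A noise term persists even for IID data and strongly convex losses.
- We propose the steered model differencing (SMD) algorithm. It broadcasts one model per interval and uses signed scalar weights. Its rate is independent of the dimension.
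- We prove that, for exact gradients, tuning the learning rates and counts cannot improve on the parallel variant of SMD by more than a logarithmic factor and the waiting time for a count.

Section 2 reviews the background. Section 3 states the model and the bounds on the floor. Section 4 presents SMD, Section 5 applies the results to static and dynamic systems, and Section 6 concludes. Table 1 collects the notation. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Table 1. Main notation**

| Notation | Description |
|---|---|
| $N$, $T$, $\eta$ | Number of clients, number of intervals, learning rate |
| $F_i$, $F=\frac1N\sum_iF_i$ | Local and global losses on $\mathbb R^d$ |
| $\tau_i^t$ | Iteration count of client $i$ in interval $t$ |
| $S_i$ | Set of positive counts of client $i$ |
| $a_i$, $g_i$ | $\min S_i$ and $\gcd S_i$ |
| $g_i(\tau)$ | $\gcd\{s\in S_i:s\le\tau\}$ |
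| $P_i$ | Markov kernel of one local SGD step |
| $\Phi_i$ | Exact gradient step $w\mapsto w-\eta\nabla F_i(w)$ |

## 2 Preliminary

### 2.1 Client Drift and Its Corrections

A client that starts from $w$ evaluates its gradients along a path leaving $w$. Its update is therefore a biased estimate of $\nabla F_i(w)$. On quadratic losses, a server optimizer fed with such updates minimizes a surrogate loss [9].

Most remedies change the client. *SCAFFOLD* [6] adds control variates, and *FedSplit* [10] uses local proximal solves with individual starting points. Ref. [11] shifts the starting points to reduce disagreement between clients. The closest server-side method is the Richardson–Romberg extrapolation of [12], which cancels the leading bias term for strongly convex losses with bounded third derivatives. We keep one learning rate, assume neither convexity nor higher smoothness, and cancel the drift entirely.

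### 2.2 Recovering a Process from Its Iterates

Our proofs use three classical ideas. First, a map can have many iterative roots, obtained by periodic changes of variable [13]. Second, irregular sampling can prevent aliasing, both for signals [14] and for Markov processes [15]. Third, we use the following result.

**Fine–Wilf theorem [16].** *A finite sequence with periods $p$ and $q$ and length at least $p+q-\gcd(p,q)$ also has period $\gcd(p,q)$.*

We apply it to a sequence of Markov kernels, in the manner of Isbell's zigzag argument for semigroups [17].

## 3 Error Floor of Time-Driven Synchronized FL

### 3.1 System Model

In interval $t$, client $i$ receives a model, runs $\tau_i^t\ge0$ steps of SGD with learning rate $\eta$ and fresh independent mini-batches, and uploads its last iterate and its count. Thus an upload started from $z$ has law $P_i^{\tau_i^t}(z,\cdot)$.

The schedule $(\tau_i^t)$ is fixed. Random schedules that are independent of the data and the noise are covered by conditioning. We assume that the schedule is *recurrent*: each $S_i$ is nonempty, and each of its elements occurs infinitely often.

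A *server* is any randomized rule that chooses the models to send from the past uploads, and outputs $\hat w$ after $T$ intervals. Our lower bounds allow it to know the whole schedule and to send different models to different clients. The upper bound in Theorem 1 uses one common model per interval.

### 3.2 Performance Analysis

**Assumption 1.** For all $i$:

1) $\nabla F_i$ is $L$-Lipschitz and $\|\nabla F_i\|\le G$.
2) The stochastic gradient is unbiased and has variance at most $\sigma_i^2$.
3) The map $w\mapsto P_i(w,\cdot)$ is $\Lambda$-Lipschitz in the Wasserstein distance $W_1$.
4) $F(0)-\inf F\le\Delta$.

Here $\Lambda\ge2$ is arbitrary, and none of our bounds depends on it. Condition 3 holds for some $\Lambda$ whenever the mini-batch gradients are uniformly Lipschitz.

**Definition 1.** The *error floor* of a schedule is
$$\mathcal E=\inf_{T}\ \inf_{\text{servers}}\ \sup\ \mathbb E\|\nabla F(\hat w)\|,$$
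where the supremum is over all instances on $\mathbb R^d$ satisfying Assumption 1.

We measure the effect of noise by
$$\nu_i(\tau,\lambda)=\eta L\sigma_i\sqrt{\tau-1}\;e^{\lambda\eta L\tau}.$$

**Theorem 1.** *Let $N\ge2$, $d\ge1$, $\eta L\le1/2$ and $\Delta\ge G^2/L$. For every recurrent schedule,*
$$\mathcal E\le\frac6N\sum_{i=1}^N\min\Big\{G,\ \min_{\tau\in S_i}\big[\eta LG(g_i(\tau)-1)+\nu_i(\tau,2)\big]\Big\},\tag{1}$$
$$\mathcal E\ge\frac cN\sum_{i=1}^N\min\big\{G,\ \eta LG(g_i-1)+\nu_i(a_i,c)\big\}.\tag{2}$$

*Proof.* See Appendix A. ∎

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

1) *If all $\sigma_i=0$, then*
$$\mathcal E=\Theta\Big(\frac GN\sum_i\min\{1,\eta L(g_i-1)\}\Big).$$
*In particular, $\mathcal E=0$ if and only if every $g_i=1$.*

2) *Suppose that $g_i(\kappa a_i)=g_i$ for all $i$ and some $\kappa\ge1$. Then, with constants depending only on $\kappa$,*
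$$\mathcal E=\Theta\Big(\frac1N\sum_i\min\big\{G,\ \eta LG(g_i-1)+\eta L\sigma_i\sqrt{a_i-1}\,e^{\Theta(\eta La_i)}\big\}\Big).$$

*Proof.* For part 1, choose $\tau$ in (1) with $g_i(\tau)=g_i$. For part 2, choose $\tau=1$ if $a_i=1$, and otherwise the largest count not exceeding $\kappa a_i$. ∎

The condition in part 2 holds whenever $\max S_i\le\kappa a_i$. It also holds with $\kappa=2$ whenever $S_i$ consists of consecutive integers.

Theorem 1 separates two obstacles. A common divisor hides any component of the gradient that oscillates with that period along the local path, and coprime counts expose it. Noise erases information about the first steps of a run, and no variation among later stopping times restores it. The second obstacle does not require heterogeneous data.

**Theorem 2.** *Let $\eta L\le1/2$, $\sigma>0$ and $a=\min_ia_i\ge2$. There are two instances on $\mathbb R$ such that, for every $T$, every server has*
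$$\mathbb E|F'(\hat w)|\ge c\,\sigma\min\{\eta L\sqrt a,\sqrt{\eta L}\}$$
*on one of them. In each instance, all clients have the same $L$-smooth, $L/5$-strongly convex loss and the same unbiased noise of variance at most $\sigma^2$.*

*Proof.* See Appendix B. ∎

Thus the iterate bias found for *FedAvg* in [7] survives every aggregation rule and every pattern of counts at or above $a$.

## 4 Steered Model Differencing Algorithm

The proof of (1) uses compactness and gives no rate. This section gives an explicit rule.

### 4.1 Signed Aggregation Weights

Let $w_k$ be the local iterates of client $i$ from a point $z$. For $m<n$, unbiasedness gives
$$\frac{\mathbb Ew_m-\mathbb Ew_n}{\eta(n-m)}=\frac1{n-m}\sum_{k=m}^{n-1}\mathbb E\nabla F_i(w_k).\tag{3}$$
*FedNova* uses $m=0$ and averages over the whole path. If $n=m+1$, two uploads with weights $\pm1/\eta$ isolate one gradient. That gradient is evaluated at the end of the path, so the server must steer $z$ until the path ends at the current global model.

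### 4.2 Proposed Algorithm

Write $\mathrm{Run}_i(z,k)$ for a fresh sample from $P_i^k(z,\cdot)$, with $\mathrm{Run}_i(z,0)=z$. For $k\in S_i$, the server obtains it by broadcasting $z$ until client $i$ reports the count $k$. For a sum of counts, it chains such calls.

Choose $m_i$ and $n_i=m_i+g_i$ that are both sums of elements of $S_i$, allowing the empty sum. Such a pair exists because all large multiples of $g_i$ are such sums. For a constant count $K$ we take $(0,K)$, and for counts $K$ and $K+1$ we take $(K,K+1)$.

**Algorithm 1 (SMD).** Set $x^0=0$. For $r=0,\dots,R-1$, with $x=x^r$:

1. Broadcast $x$ and collect $h_i=(x-\mathrm{Run}_i(x,a_i))/(\eta a_i)$ for all $i$.
2. Draw a client $I$ uniformly. Set $z_0=x$ and, for $j=0,\dots,J-1$,
$$z_{j+1}=z_j+x-\mathrm{Run}_I(z_j,m_I).$$
3. Set $v_I=\big(\mathrm{Run}_I(z_J,m_I)-\mathrm{Run}_I(z_J,n_I)\big)/(\eta g_I)$.
4. Set $x^{r+1}=x-\gamma\big(\frac1N\sum_ih_i+v_I-h_I\big)$.

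Output $\hat w$ drawn uniformly from $x^0,\dots,x^{R-1}$.

Every broadcast is an affine combination of earlier broadcasts and uploads, with weights that do not depend on the models. If the server can send individual models, the *parallel variant* performs the steering and Step 3 for all clients at once, and sets $x^{r+1}=x-\frac\gamma N\sum_iv_i$.

### 4.3 Convergence Analysis

**Assumption 2.** Each $\nabla F_i$ is $L$-Lipschitz, conditions 2 and 4 of Assumption 1 hold, and:

1) $\|\nabla F_i\|\le G+\|\nabla F\|$ everywhere.
2) $\eta Ln_i\le1/4$ for all $i$.
3) Each call to $\mathrm{Run}$ in Algorithm 1 finishes within $W$ intervals.

Condition 1 covers both bounded gradients and bounded gradient dissimilarity. Alternating counts give $W=2$.

**Theorem 3.** *Under Assumption 2, let $J\ge2$ and*
$$B=3^{-J}G+\frac{\eta L}N\sum_i\big[(g_i-1)G+4\sigma_i\sqrt{n_i-1}\big],$$
$$V=\frac1N\sum_i\Big[\frac{\sigma_i^2n_i}{g_i^2}+(\eta Ln_iG)^2\Big].$$
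*With $\gamma=\min\{c/L,\sqrt{\Delta/(LVR)}\}$, SMD uses at most $(J+3)WR$ intervals and satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\le C\Big(\frac{L\Delta}R+\sqrt{\frac{L\Delta V}R}+B^2\Big).$$
*The same holds for the parallel variant with $V=N^{-2}\sum_i\sigma_i^2n_i/g_i^2$.*

*Proof.* See Appendix C. ∎

For coprime counts, the usual drift $\eta Ln_iG$ enters only through $V$, so its effect vanishes as $R$ grows. The price is a larger noise variance than that of *FedNova*.

For IID data, we may apply Theorem 3 to one client and its smallest count, with $G=0$. This shows that Theorem 2 is tight when $\eta La\le1/4$. The limiting accuracy is then set by the client with the *fewest* iterations, which DMS is most likely to discard.

For exact gradients and coprime counts, the parallel variant reaches root-mean-square gradient norm $\varepsilon$ within
$$O\Big(W\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\log\Big(2+\frac G\varepsilon\Big)\Big)$$
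intervals. A server with control over the clients' parameters cannot do much better.

**Theorem 4.** *Let $N\ge2$ and $G\ge2000\varepsilon$. Consider a deterministic server that chooses, for each client and interval, the starting model, the number of iterations and arbitrary positive learning rates. If $T<\lfloor cL\Delta/\varepsilon^2\rfloor$, then there are noiseless $L$-smooth losses, in some dimension, with $F(0)-\inf F\le\Delta$ and $\|\nabla F(\hat w)\|>\varepsilon$. Moreover, each $\nabla F_i-\nabla F$ is a constant vector of norm at most $G$.*

*Proof.* See Appendix D. ∎

On these instances, one client with a control variate could solve the problem alone. Hence Theorem 4 does not follow from communication lower bounds for general algorithms, such as those in [18].

## 5 Results for Static and Dynamic Cases

The results in this section are analytical. Table 2 evaluates Corollary 1 for several schedules.

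**Table 2. Error floors for $2\le K\le1/(\eta L)$ and $\sigma_i=\sigma\le G$**

| Counts of each client | Order of $\mathcal E$ |
|---|---|
| $\{K\}$, as in conventional SFL | $\eta LKG$ |
| $\{K,2K,3K\}$ | $\eta LKG$ |
| $\{K,K+2\}$ with $K$ even | $\eta L(G+\sigma\sqrt K)$ |
| $\{K,K+1\}$ | $\eta L\sigma\sqrt K$ |
| Any coprime pair $K<K'\le2K$ | $\eta L\sigma\sqrt K$ |

*Static cases.* In Cases 1 and 2 of [1], each client has a constant count, so $g_i=a_i$. The mean of $g_i-1$ is $3/2$ in both cases, although the variances of the counts across clients differ. What lowers the drift term is variation within a client over time.

*Dynamic cases.* In Case 3 of [1], the counts are rounded Gaussian variables, so every $g_i=1$. The fastest clients perform a single iteration with probability about $0.001$, but report each of the counts $4$ and $5$ with probability about $0.34$. SMD can remove their drift using only these two common counts.

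*Interval length.* Ref. [1] asks how the interval length should be chosen. Suppose that client $i$ completes $\lfloor r_i\ell\rfloor$ iterations in time $\ell$, with $r_i\ell>1$. Drawing the length uniformly from $[\ell,2\ell]$ gives every client consecutive counts. Randomizing the deadline therefore removes the drift term from the floor of a static system.

## 6 Conclusion

We have shown that the drift no aggregation rule can remove is governed by the gcd of each client's iteration counts. We have also bounded the contribution of noise and given a linear rule that removes the drift for coprime counts.

Three gaps remain. First, with noise, (1) and (2) can differ when the gcd is reached only at counts far above the smallest one, and their exponential constants differ. Second, for $\eta Ln_i>1/4$ we prove the upper bound on the floor but give no rate. Third, we do not know whether the additional variance of SMD is necessary.

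## References

[1] Y. Shao et al., "Robust model aggregation for heterogeneous federated learning: Analysis and optimizations," arXiv:2405.06993, 2024.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

[4] Y. Ruan, X. Zhang, S.-C. Liang, and C. Joe-Wong, "Towards flexible device participation in federated learning," *AISTATS*, 2021.

[5] D. Pasechnyuk-Vilensky and M. Takáč, "Heterogeneous-horizon exact-weight local SGD," arXiv:2604.24463, 2026.

[6] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[7] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

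[8] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

[9] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," *AISTATS*, 2021.

[10] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," *NeurIPS*, 2020.

[11] Y. Sun, L. Shen, and D. Tao, "Understanding how consistency works in federated learning via stage-wise relaxed initialization," *NeurIPS*, 2023.

[12] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of constant step size federated averaging and federated Richardson–Romberg extrapolation," *AISTATS*, 2025.

[13] M. Kuczma, B. Choczewski, and R. Ger, *Iterative Functional Equations*. Cambridge University Press, 1990.

[14] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. SIAM*, vol. 8, 1960.

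[15] D. Duffie and P. Glynn, "Estimation of continuous-time Markov processes sampled at random time intervals," *Econometrica*, vol. 72, 2004.

[16] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[17] J. R. Isbell, "Epimorphisms and dominions," *Proc. Conf. Categorical Algebra*, Springer, 1966.

[18] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," *NeurIPS*, 2022.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

## Appendix A: Proof of Theorem 1

Write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 1.** *Let $w_k$ be the local iterates of client $i$ from $z$, and let $q_k=(1+\eta L)^k-1$.*

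*(a) $\|w_k-\Phi_i^k z\|_{\rm rms}\le\eta\sigma_i\sqrt k\,e^{\eta Lk}$.*

*(b) The map $\mathrm{Id}-\Phi_i^k$ is $q_k$-Lipschitz, and $\|\nabla F_i(\Phi_i^kz)-\nabla F_i(z)\|\le q_k\|\nabla F_i(z)\|$.*

*(c) For a random vector $v$ and $\gamma\le1/L$,*
$$\mathbb EF(x-\gamma v)\le F(x)-\frac\gamma2\|\nabla F(x)\|^2+\frac\gamma2\|\mathbb Ev-\nabla F(x)\|^2+\frac{L\gamma^2}2\operatorname{Var}v.$$

*Proof.* The map $\Phi_i$ is $(1+\eta L)$-Lipschitz. By unbiasedness, the mean squared error $e_k$ in (a) satisfies $e_{k+1}\le(1+\eta L)^2e_k+\eta^2\sigma_i^2$, which gives (a).

For (b), use $\mathrm{Id}-\Phi_i^k=\eta\sum_{j<k}\nabla F_i\circ\Phi_i^j$ and $\|\nabla F_i(\Phi_iy)-\nabla F_i(y)\|\le\eta L\|\nabla F_i(y)\|$.

Part (c) follows from smoothness and $2\langle u,u'\rangle=\|u\|^2+\|u'\|^2-\|u-u'\|^2$. ∎

Let $\mathcal C_i$ be the class of pairs $(f,P)$, consisting of a loss with $f(0)=0$ and its SGD kernel, that satisfy conditions 1–3 of Assumption 1 for client $i$. Call $(f,P)$ and $(\tilde f,\tilde P)$ *twins* if $P^s=\tilde P^s$ for all $s\in S_i$. No server can distinguish twins. Let $\delta_i$ be the supremum of $\|\nabla f(x)-\nabla\tilde f(x)\|$ over all twins in $\mathcal C_i$ and all $x$.

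### A.1 Upper Bound

**Step 1: twins have close gradients.** Clearly $\delta_i\le2G$, and $\delta_i=0$ if $1\in S_i$. Otherwise fix twins and $\tau\in S_i$, and put $g=g_i(\tau)$ and $m=2\tau-g$.

For $n\in\{m,m+g\}$, consider the sequence of kernels
$$K_j=P^j\tilde P^{\,n-j},\qquad 0\le j\le n.$$
If $s\in S_i$ and $j+s\le n$, then
$$K_{j+s}=P^jP^s\tilde P^{\,n-j-s}=P^j\tilde P^s\tilde P^{\,n-j-s}=K_j.$$
So every count $s\le\tau$ is a period of the sequence. Apply the Fine–Wilf theorem repeatedly, to the gcd obtained so far and the next count. Each application needs length at most $2\tau-g\le n$. The sequence therefore has period $g$. Since $g$ divides $n$, we get $K_0=K_n$. Hence
$$P^m=\tilde P^m,\qquad P^{m+g}=\tilde P^{m+g}.\tag{4}$$

Fix $x$. The gradient step $\Phi$ of $f$ is a bijection, because $\eta\nabla f$ is a contraction. Start the two chains $w_k$ and $\tilde w_k$ at $\Phi^{-m}x$. Lemma 1(a), (4) and $m\le3(\tau-1)$ give
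$$L\,\mathbb E\|\tilde w_m-x\|=L\,\mathbb E\|w_m-x\|\le\sqrt3\,\nu_i(\tau,2).$$
Separating drift and noise gives $\mathbb E\|w_{m+k}-w_m\|\le\eta Gk+\eta\sigma_i\sqrt k$, and likewise for $\tilde w$. For each chain, the right side of (3) with $n=m+g$ is therefore within
$$\tfrac12\eta LG(g-1)+(\sqrt3+1)\nu_i(\tau,2)$$
of the gradient of its own loss at $x$. By (4), the two left sides of (3) coincide. Thus
$$\delta_i\le\eta LG(g_i(\tau)-1)+6\nu_i(\tau,2).$$
It remains to prove $\mathcal E\le\bar\delta$, where $\bar\delta=\frac1N\sum_i\delta_i$.

**Step 2: finitely many observations suffice.** At each point $w$, the laws $P(w,\cdot)$ in $\mathcal C_i$ have uniformly bounded second moments, so they are relatively compact in $W_1$. By condition 3 and the Arzelà–Ascoli theorem, every sequence in $\mathcal C_i$ has a subsequence whose kernels converge locally uniformly in $W_1$. The means then converge, and so the gradients and losses converge locally uniformly. Variance is lower semicontinuous, so the limit lies in $\mathcal C_i$.

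Call $P^s\varphi(z)$ an *observable* if $s\in S_i$, $z\in\mathbb Q^d$, and $\varphi$ is $\cos\langle u,\cdot\rangle$ or $\sin\langle u,\cdot\rangle$ with $u\in\mathbb Q^d$. There are countably many observables, and we enumerate them. Two pairs with the same observables are twins, by continuity and uniqueness of characteristic functions.

Each observable is continuous under the above convergence $Q_k\to P$. Indeed,
$$Q_k^s\varphi-P^s\varphi=(Q_k-P)Q_k^{s-1}\varphi+P(Q_k^{s-1}\varphi-P^{s-1}\varphi).$$
The first term tends to zero because $Q_k^{s-1}\varphi$ is $\Lambda^{s-1}\|u\|$-Lipschitz. The second tends to zero by induction and dominated convergence.

Fix $R$ and $\varepsilon>0$, and let $\mathcal B$ be the closed ball of radius $RG/L$ about the origin. There is a $k$ with the following property: two pairs whose first $k$ observables differ by at most $2/k$ have gradients within $\delta_i+\varepsilon$ on $\mathcal B$. Otherwise a subsequential limit of counterexamples would be twins contradicting the definition of $\delta_i$.

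**Step 3: the server.** By repeated broadcasts, the server estimates these observables for all clients to accuracy $1/k$, with probability at least $1-\varepsilon$. It may round the estimates to a finite grid. By recurrence, this takes a finite number of intervals that does not depend on the instance.

For each client, the server picks a member of $\mathcal C_i$ whose observables are within $1/k$ of the estimates, or any member if there is none. On the event of success, the average $\hat F$ of the chosen losses satisfies $\|\nabla\hat F-\nabla F\|\le\bar\delta+\varepsilon$ on $\mathcal B$.

The server runs $R$ steps of gradient descent on $\hat F$ from $0$ with step $1/L$. The iterates stay in $\mathcal B$. It outputs one of the first $R$ iterates uniformly at random. Summing Lemma 1(c) gives
$$\mathbb E\|\nabla F(\hat w)\|\le\sqrt{2L\Delta/R}+\bar\delta+\varepsilon+\varepsilon G.$$
Letting $R\to\infty$ and $\varepsilon\to0$ proves (1).

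### A.2 Lower Bound

We work on $\mathbb R$ and construct twins $f_0,f_1$ whose derivatives are $L/2$-Lipschitz and bounded by $G/8$. Their *gap* is $\max|f_1'-f_0'|$.

All kernels below are stochastically increasing in the starting point. The $W_1$ distance between two of their laws is then the difference of the means, so they are $3/2$-Lipschitz. In dimension $d>1$ we leave the other coordinates unchanged, and condition 3 holds with $\Lambda=2$.

**Step 1: twins from a common divisor.** Let $g=g_i\ge2$, and put
$$v=\frac G{16},\quad\omega=\frac{2\pi}g,\quad\kappa=\min\Big\{\frac12,\frac{\eta L}{4\omega}\Big\},\quad\beta(s)=\eta v\Big(s+\frac\kappa\omega\sin\omega s\Big).$$
Since $\beta'\ge\eta v/2$, the map $\beta$ is a bijection of $\mathbb R$. Define $f_0'=-v$ and
$$f_1'(\beta(s))=\frac{\beta(s)-\beta(s+1)}\eta=-v-\frac{2v\kappa}\omega\sin\frac\omega2\,\cos\Big(\omega s+\frac\omega2\Big).$$
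Then $|f_1'|\le v(1+\kappa)\le G/8$ and $|f_1''|\le2\kappa\omega/\eta\le L/2$.

An exact gradient step on $f_1$ maps $\beta(s)$ to $\beta(s+1)$. Hence $g$ steps on either loss translate every point by $\eta vg$, and the two losses are noiseless twins. Since $\omega\le\pi$, their gap is at least
$$2v\kappa/\pi\ge cG\min\{1,\eta Lg\}.$$

**Step 2: twins from noise.** Let $a=a_i\ge2$ and $\sigma=\sigma_i>0$. Put
$$\theta=\frac{\eta L}6,\quad k=\lfloor a/2\rfloor,\quad\Sigma=\sum_{j<k}\Big(1+\frac\theta2\Big)^j,\quad\delta=\frac1{2\Sigma},\quad\ell=\min\Big\{\frac GL,\frac{\eta\sigma}{\sqrt{3\delta}}\Big\}.$$
For $y\in[0,1]$, let $t(y)=y+\theta y(1-y)$ and $y^+=\min\{1,t(y)+\delta\}$. Define a kernel $Q$ that sends $y\in(0,1)$ to $y^+$ with probability $t(y)/y^+$, and to $0$ otherwise. It fixes every point outside $(0,1)$. Both $y^+$ and $t(y)/y^+$ are nondecreasing, so $Q$ and $Q^2$ are stochastically increasing.

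On $[0,1]$, the kernel $Q$ has mean $t(y)$ and variance $t(y)(y^+-t(y))\le\delta$. The kernel $Q^2$ has mean $t(y)(1+\theta(1-y^+))$ and variance at most $\delta+(1+\theta)^2\delta\le3\delta$.

In the coordinate $x=\ell y$, the kernels $Q$ and $Q^2$ are therefore *single* SGD steps, with gradient variance at most $\sigma^2$, for the losses given by
$$f_0'(x)=-\frac{L\ell}6\,y(1-y),\qquad f_1'(x)=f_0'(x)-\frac{L\ell}6\,t(y)(1-y^+).$$
Both derivatives are zero outside $[0,\ell]$. They are continuous, $L/2$-Lipschitz and bounded by $G/12$.

We claim that $Q$ reaches a fixed point within $2k\le a$ steps. Consider a path from $(0,1)$ that does not jump to $0$.

- While $y^+<1/2$, we have $y^+\ge(1+\theta/2)y+\delta$. Since $\delta\Sigma=1/2$, the path reaches $[1/2,1]$ within $k$ steps.
- For $y\ge1/2$ and $y^+<1$, we have $1-y\ge(1+\theta/2)(1-y^+)+\delta$. If the path stayed below $1$ for $k$ further steps, its initial distance to $1$ would exceed $\delta\Sigma=1/2$, which is impossible.

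Thus $(Q^2)^s=Q^s$ for all $s\ge a$, and we have twins. At the point where $t(y)=1/4$, we have $y^+\le3/4$, so the gap is at least $L\ell/96$. The arithmetic–geometric mean inequality gives $\Sigma\ge k(1+\theta/2)^{(k-1)/2}\ge c\,a\,e^{c\eta La}$. The gap is therefore at least $c\min\{G,\nu_i(a,c)\}$.

**Step 3: from twins to the floor.** For each client, take the construction with the larger gap $\gamma_i$. If neither applies, take zero losses and $\gamma_i=0$. Translate and order the twins so that their derivatives satisfy $p_i^1(0)-p_i^0(0)=\gamma_i$.

Let $A$ contain the $\lfloor N/2\rfloor$ clients with the largest gaps. Put $\alpha=|A|/N\ge1/3$ and $D=\frac1N\sum_{i\in A}\gamma_i$. Then
$$\frac1{3N}\sum_i\gamma_i\le D\le\frac{\alpha G}4.$$

Let $u(x)$ be $Lx/2$ clipped to $[-G/2,G/2]$. In instance $e\in\{0,1\}$, client $i\in A$ has derivative $p_i^e$ and the corresponding kernel. Each $i\in A$ has its own noiseless partner outside $A$, with derivative $u-p_i^0$ in both instances. Any remaining client has zero loss. The global derivatives are
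$$H_0=\alpha u,\qquad H_1=\alpha u+\frac1N\sum_{i\in A}(p_i^1-p_i^0).$$
For $|x|\ge G/(2L)$, we have $xH_e(x)\ge0$. Hence $F(0)-\inf F\le G^2/L$, and both instances satisfy Assumption 1.

The difference $H_1-H_0$ equals $D$ at $0$ and is $\alpha L$-Lipschitz. If $\alpha L|x|\le2D/3$, it is at least $D/3$. Otherwise $|H_0(x)|\ge D/3$. So $|H_0|+|H_1|\ge D/3$ everywhere.

The output of any server has the same law in both instances. Its expected error is therefore at least $D/6$ in one of them, which proves (2). ∎

## Appendix B: Proof of Theorem 2

Put
$$\theta=\frac{\eta L}2,\quad\delta_0=\max\{1/a,\theta\}\le\frac12,\quad\kappa=\frac\theta{12\delta_0},\quad\ell=\frac{\eta\sigma}{2\sqrt{\delta_0}},\quad t(y)=y-\theta\Big(y-\frac14\Big).$$
For $\delta\in\{\delta_0,2\delta_0\}$, define a transition $y\mapsto Y$ as follows.

- Let $y\in(0,1)$. With probability $\theta$, draw $Y\sim\mathrm{Bernoulli}(1/4)$. Otherwise, move to $y^+=\min\{1,y+\delta\}$ with probability $y/y^+$, and to $0$ with the remaining probability.
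- Let $y\notin(0,1)$. If $t(y)\in(0,1)$, draw $Y\sim\mathrm{Bernoulli}(t(y))$. Otherwise set $Y=t(y)$.

In all cases, $\mathbb EY=t(y)$ and $\operatorname{Var}Y\le\delta+\theta\le3\delta_0$.

**Equal uploads.** From outside $(0,1)$, the chain never enters $(0,1)$ and does not depend on $\delta$. From inside, it lies in $\{0,1\}$ at every time $s\ge a$, because $a\delta\ge1$. Its mean is then $t^s(y)$, since $t$ is affine, and this mean determines its law. The two chains therefore have the same $s$-step kernels for all $s\ge a$.

**The losses.** Let $b(y)=y(1-y)^2$ on $[0,1]$ and $b=0$ elsewhere. Use the coordinate $x=\phi(y)=\ell(y+\kappa b(y))$ for both chains. The slope of $\phi$ lies in $[11\ell/12,13\ell/12]$, so $\operatorname{Var}\phi(Y)\le4\delta_0\ell^2=\eta^2\sigma^2$. Each chain is thus SGD for the loss $F_\delta$ given by
$$F_\delta'(\phi(y))=\frac{\phi(y)-\mathbb E\phi(Y)}\eta=\frac\ell\eta\Big[\theta\Big(y-\frac14\Big)+\kappa R_\delta(y)\Big].$$
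Here $R_\delta=0$ outside $[0,1]$, and on $[0,1]$,
$$R_\delta(y)=y\big[(1-y)^2-(1-\theta)(1-y-\delta)_+^2\big].$$
This function vanishes at both endpoints. Its bracket lies in $[0,2\delta+\theta]$ and has derivative in $[-2\delta-2\theta,0]$. Hence $\kappa|R_\delta'|\le6\kappa\delta_0=\theta/2$. It follows that $L/5\le F_\delta''\le L$ almost everywhere.

**Separation.** Since $0\le\kappa R_{\delta_0}(y)\le\theta\max\{y,0\}/4$, we have $|F_{\delta_0}'|\ge cL\ell$ for $y\notin[1/8,3/8]$. For $y\in[1/8,3/8]$, put $A=1-y-\delta_0\ge1/8$. Then
$$R_{2\delta_0}(y)-R_{\delta_0}(y)\ge(1-\theta)\,yA\min\{A,\delta_0\}\ge c\delta_0.$$
Thus $|F_{\delta_0}'|+|F_{2\delta_0}'|\ge cL\ell$ everywhere. The output has the same law in both instances, and $L\ell\ge c\sigma\min\{\eta L\sqrt a,\sqrt{\eta L}\}$. This proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Condition on the current model $x$. Fix a client $i$, and drop its index from $m,n,g,a,\sigma$ and $\Phi$. Put
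$$M=G+\|\nabla F(x)\|,\qquad s=\tfrac43\eta\sigma\sqrt{n-1}.$$
For $k\le n$, we have $e^{\eta Lk}\le4/3$ and $q_k\le\frac43\eta Lk\le\frac13$.

**Steering.** By Lemma 1(b), $D=\mathrm{Id}-\Phi^m$ is $1/3$-Lipschitz and $\|D(x)\|\le\frac43\eta nM$. By Lemma 1(a), Step 2 reads
$$z_{j+1}=x+D(z_j)-\xi_j,\qquad\|\xi_j\|_{\rm rms}\le s.$$
The fixed point $z^*=x+D(z^*)$ satisfies $\Phi^mz^*=x$ and $\|z^*-x\|\le2\eta nM$. Therefore
$$\|z_J-z^*\|_{\rm rms}\le2\cdot3^{-J}\eta nM+\tfrac32s.$$

**Bias.** For a run from $z_J$ and $0\le k<g$, Lemma 1(a) gives
$$\|w_{m+k}-\Phi^kx\|_{\rm rms}\le s+\tfrac43\|z_J-z^*\|_{\rm rms}\le3s+3^{1-J}\eta nM.$$
Combining this with (3) and Lemma 1(b), we obtain
$$\|\mathbb Ev_i-\nabla F_i(x)\|\le4\eta L\sigma\sqrt{n-1}+\Big(3^{1-J}\eta Ln+\tfrac23\eta L(g-1)\Big)M.\tag{5}$$
The coefficient of $M$ is at most $3^{-J}+\frac23\eta L(g-1)\le1/3$. In both variants, the server's direction $v$ has mean $\frac1N\sum_i\mathbb Ev_i$. Hence
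$$\|\mathbb Ev-\nabla F(x)\|\le B+\tfrac13\|\nabla F(x)\|.\tag{6}$$

**Variance.** The point $z_J$ is within root-mean-square distance $\frac32s$ of its noiseless counterpart. Each upload in Step 3 is thus within root-mean-square distance $4\eta\sigma\sqrt n$ of a deterministic vector. So $\operatorname{Var}v_i\le64\sigma^2n/g^2$. In the parallel variant the $v_i$ are independent, and $\operatorname{Var}v\le64V$.

For the common broadcast, this variance bound, (5) and $4\eta L\le1/g$ give
$$\|v_i-\nabla F_i(x)\|_{\rm rms}\le9\sigma\sqrt n/g+\eta LnM.$$
Lemma 1 gives $\|h_i-\nabla F_i(x)\|_{\rm rms}\le\frac43\sigma/\sqrt a+\eta LnM$. This is no larger than the preceding bound, because $g\le a\le n$. Now write
$$v-\nabla F(x)=\frac1N\sum_i\big(h_i-\nabla F_i(x)\big)+\big(v_I-\nabla F_I(x)\big)-\big(h_I-\nabla F_I(x)\big).$$
It follows that $\operatorname{Var}v\le C(V+\|\nabla F(x)\|^2)$ in both variants.

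**Descent.** Insert this bound and (6) into Lemma 1(c). For $\gamma\le c/L$,
$$\mathbb EF(x^{r+1})\le\mathbb EF(x^r)-\frac\gamma4\,\mathbb E\|\nabla F(x^r)\|^2+\gamma B^2+CL\gamma^2V.$$
Summing over $r$ gives $\mathbb E\|\nabla F(\hat w)\|^2\le C(\Delta/(\gamma R)+L\gamma V+B^2)$. The choice of $\gamma$ yields the stated bound.

Each update needs $J+3$ successive calls to $\mathrm{Run}$, since the calls in Step 1 share one broadcast. This gives the number of intervals. ∎

## Appendix D: Proof of Theorem 4

We construct losses on which a whole local run reveals at most one new coordinate. We then apply the resisting rotation argument of [19].

**Construction.** Let $\psi(0)=0$, with $\psi'(u)=-|u|$ for $u\le1/2$ and $\psi'(u)=u-1$ otherwise. Then $\psi\ge-1/4$ and $|\psi'(u)|=\operatorname{dist}(u,\{0,1\})$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, with $|\chi'|\le2$. For $v\in\{0,1\}^n$, let $k(v)$ be the index of its last $1$, with $k(0)=0$. Define
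$$r(z)=\sum_{v\in\{0,1\}^n:\ v_n=0}\chi(8\|z-v\|)\,z_{k(v)+1}.$$
The summands are supported in disjoint balls of radius $1/4$. Hence $|r|\le1/4$ and $\|\nabla r\|\le5$, and the Hessian of $r$ is bounded by an absolute constant.

Let $h(0)=0$, and let $h'(s)$ be $s$ clipped to $[-1,1]$. On $\mathbb R\times\mathbb R^n$, set
$$f(s,z)=h(s)+\sum_{j=1}^n\psi(z_j)-\frac1{50}\chi(s)r(z),\qquad f_i=f+c_is.$$
Choose the $c_i$ with $\sum_ic_i=0$ and $10\le|c_i|\le20$, which is possible for every $N\ge2$. Each $f_i$ is $L_0$-smooth for an absolute constant $L_0$, and $f(0)-\inf f\le n$.

**Large gradients.** If $z_n=0$, then $\|\nabla f\|\ge1/50$. There are three cases.

- If $|s|\ge1$, then $|\partial_sf|\ge0.99$.
- If $\operatorname{dist}(z,\{0,1\}^n)\ge1/8$, then $\|\nabla_zf\|\ge1/8-1/10$.
- Otherwise $|s|<1$ and $\|z-v\|<1/8$ for a vertex $v$ with $v_n=0$. The derivative in coordinate $k(v)+1$ is then $-|z_{k(v)+1}|-1/50$.

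**One coordinate per run.** Suppose that a run on $f_i$ starts with $z_j=0$ for all $j>k$. Since $|\partial_sf|\le2$, the coordinate $s$ moves monotonically, by at least $8$ times the step size in each step. The iterates with $|s|<2$ therefore form one consecutive block. The step sizes between iterates of this block sum to at most $1/2$.

Outside the block, $\chi(s)=0$, so zero coordinates of $z$ stay zero. Inside it, we show by induction that $|z_{k+1}|\le1/2$ and $z_j=0$ for $j>k+1$. At such a point, any vertex within distance $1/4$ has $k(v)\le k$. Hence $\partial_{z_j}f=0$ for $j>k+1$, and $|\partial_{z_{k+1}}f|\le1$. So $|z_{k+1}|$ is at most the sum of the earlier step sizes in the block, which completes the induction. All coordinates beyond $k+1$ thus remain zero throughout the run.

**Scaling and rotation.** Put $A=100\varepsilon$ and $n=\lfloor L\Delta/(A^2L_0)\rfloor$, and suppose that $T<n$. For a matrix $U=[u_0,\dots,u_n]$ with orthonormal columns in dimension $n+NT+2$, define
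$$F_i(x)=\frac{A^2L_0}L\,f_i\Big(\frac L{AL_0}U^\top x\Big).$$
These losses are $L$-smooth and satisfy $F(0)-\inf F\le\Delta$. Also, $\nabla F_i-\nabla F=Ac_iu_0$ has norm at most $2000\varepsilon$. A gradient run on $F_i$ corresponds to a run on $f_i$ with rescaled step sizes.

Fix $u_0$. After the server announces the models of interval $t$, choose $u_t$ orthogonal to the earlier columns and to all models announced so far. These models then have $z_j=0$ for $j\ge t$. By the preceding step, the uploads of interval $t$ depend only on $u_0,\dots,u_t$, so the choices are consistent.

After interval $T$, choose the remaining columns orthogonal also to $\hat w$. The output then has $z_n=0$, and $\|\nabla F(\hat w)\|\ge A/50=2\varepsilon$. ∎
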